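# Sparsity thresholds for the structured group Lasso under an entrywise condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle inequality of van de Geer (2010) for the group Lasso with within group weights $t^m$, $m>1/2$, assumes that the Gram matrix is entrywise close to a matrix $\Sigma$. At a distance of order $\sqrt{\log p/n}$, it covers about $n^{(2m-1)/(4m+2)}$ active groups. We determine how far this exponent can be raised, for Gaussian noise, well-conditioned $\Sigma$ and polynomially many groups, in the worst case over fixed designs and group sizes. No convex penalty chosen independently of the design raises it. The best group-separable convex penalties adapted to the design raise it by exactly $1/(4m(2m+1))$, and by exactly $1/(2m+1)^2$ when $\Sigma=I$. In the last case a second order cone program suffices. We also find the prediction rates beyond the three thresholds, up to constants for the first and up to logarithmic factors for the other two.

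*Keywords and phrases:* coherence, convex penalty, group Lasso, lower bound, oracle inequality.

## 1. Introduction

Consider the regression model

$$\mathbf Y=\mathbf X\beta^0+\epsilon=\sum_{j=1}^p\mathbf X_j\beta_j^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n).$$

The $\mathbf X_j$ are fixed $(n\times T)$-matrices with $\mathbf X_j^\top\mathbf X_j/n=I$. Write $\hat\Sigma:=\mathbf X^\top\mathbf X/n$ and $\|\beta\|_{\hat\Sigma}^2:=\beta^\top\hat\Sigma\beta$. Fix $m>1/2$ and let $W:=\mathrm{diag}(1^m,\dots,T^m)$. The parameter set is

$$\mathcal F_s:=\{\beta:\ \text{at most $s$ of the $\beta_j$ are non-zero, and }\max_j\|W\beta_j\|_2\le1\}.$$

We look at estimators

$$\hat\beta\in\arg\min_\beta\big\{\|\mathbf Y-\mathbf X\beta\|_2^2/n+\mathrm{pen}(\beta)\big\}.$$

A *penalty* is a proper convex function, possibly taking the value $+\infty$, for which this minimum is attained. It is *separable* if $\mathrm{pen}(\beta)=\sum_j\rho_j(\beta_j)$. The structured group Lasso of van de Geer [12] has $\rho_j(\beta_j)=\lambda\|\beta_j\|_2+\lambda\mu\|W\beta_j\|_2$.

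The analysis in [12] compares $\hat\Sigma$ with a matrix $\Sigma$ through the largest absolute entry $\|\hat\Sigma-\Sigma\|_\infty$. When this is of order $\sqrt{\log p/n}$, it yields the oracle rate $sn^{-2m/(2m+1)}$ for $s$ up to $n^{(2m-1)/(4m+2)}$, apart from logarithms. The same exponent occurs in Meier et al. [9]. We ask whether an entrywise bound can support more active groups.

The answer depends on whether the penalty may use the correlations between groups. The table gives the largest sparsity at which the oracle rate can be guaranteed for all group sizes, up to logarithms. The precise statement is Theorem 7.1.

| Penalty | $\Sigma$ | Exponent of $n$ | For $m=1$ |
|---|---|---|---|
| convex, chosen before the design | well-conditioned, or $I$ | $\frac{2m-1}{4m+2}$ | $1/6$ |
| separable, adapted to the design | well-conditioned | $\frac{2m-1}{4m+2}+\frac1{4m(2m+1)}$ | $1/4$ |
| separable, adapted to the design | $I$ | $\frac{2m-1}{4m+2}+\frac1{(2m+1)^2}$ | $5/18$ |

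Beyond the first threshold, $\mathcal F_s$ can contain null vectors of $\mathbf X$ so large that no method estimates $\beta^0$ at the oracle rate. The last two rows show that one can still predict at the oracle rate.

Oracle inequalities for double penalties under a compatibility condition were sharpened by Koltchinskii and Yuan [8] and Tan and Zhang [11]. The upper bound in the first row is a retuning of [12] in their spirit. Coherence and related conditions for *recovering* block-sparse vectors are treated by Eldar et al. [4] and Juditsky et al. [6]. That correlations can be used in tuning the Lasso is shown by van de Geer and Lederer [13] and Dalalyan et al. [3].

The closest lower bounds are those of Zhang et al. [15], for coordinate-separable penalties, and of Bellec [1]. From them we take the conflict between suppressing noise and avoiding bias, and from [15] the use of many orthogonal copies of a bad block. Their results do not address an entrywise constraint with within group weights. Our penalties may also couple the coordinates within a group arbitrarily, which calls for a different construction.

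Our lower bounds for prediction concern the classes of penalties in the table, and not all estimators. They also concern what an entrywise bound alone implies. For random designs, independence of the rows gives more, see [11] and Yao and Zhang [14].

Section 2 introduces two truncation levels, and Section 3 bounds the entropy of the approximate null space. Section 4 defines three penalties, whose oracle inequality is in Section 5. The lower bounds are stated in Section 6, and Section 7 compares them with the upper bounds. Section 8 contains the proofs.

## 2. Two truncation levels

**Definition.** The *entrywise condition* holds with $(\Sigma,\delta,\phi)$ if $\Sigma$ is symmetric, its diagonal $(T\times T)$-blocks equal $I$, its smallest eigenvalue is at least $\phi^2>0$, and $\|\hat\Sigma-\Sigma\|_\infty\le\delta$.

We assume this condition in Sections 2–5. Put

$$c_m:=\max\{1,(2m-1)^{-1/2}\},\qquad \ell:=\log(3pT),\qquad T_0:=\lfloor n^{1/(2m+1)}\rfloor .$$

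In [12], a single hidden truncation level of order $T_0$ serves both to compare $\hat\Sigma$ with $\Sigma$ and to control the noise. We use an integer $L\ge1$ for the first task and an integer $K\ge L$ for the second. We require

$$64c_m^2\,s\delta L\le\phi^2,\tag{2.1}$$

and define

$$\Omega(\beta):=\sum_j\big(\|\beta_j\|_2+L^{-m}\|W\beta_j\|_2\big),\qquad \lambda_K:=\frac{c_m\sqrt K+2\sqrt\ell}{\sqrt n},\qquad \lambda:=8\lambda_K(L/K)^m .$$

The next lemma is the comparison argument of [12], carried out at level $L$.

**Lemma 2.1.** *For all $\beta$ and all $|S|\le s$,*

$$\|\beta\|_1\le c_m\sqrt L\,\Omega(\beta)\le\frac{\phi\,\Omega(\beta)}{8\sqrt{s\delta}},\qquad \sum_{j\in S}\|\beta_j\|_2\le\frac{\sqrt s}{\phi}\|\beta\|_{\hat\Sigma}+\frac18\Omega(\beta).$$

## 3. Covering the approximate null space

A penalty causes a large bias in directions that the design hardly sees. Under the entrywise condition there are few such directions. For $K\ge\ell$, let

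$$\tau:=\sqrt{\delta\ell}\,K^{-1/4},\qquad \mathcal B:=\{\beta:\ \|\beta\|_1\le1,\ \|\beta\|_{\hat\Sigma}\le\tau\}.$$

**Lemma 3.1.** *For each integer $1\le N\le K/\ell$ there is a set $\mathcal B_N\subset\mathcal B$, with at most $e^{N\ell}$ elements, such that every point of $\mathcal B$ is within Euclidean distance*

$$\varepsilon_N:=\sqrt{10\delta}\,(\ell/N)^{1/4}/\phi$$

*of $\mathcal B_N$. Moreover, $\|\beta\|_2\le\varepsilon_1$ on $\mathcal B$.*

Let $N_*$ be the largest power of two not exceeding $K/\ell$. Put $U_1:=\mathcal B_1$, and let $U_N:=\{v-v':v\in\mathcal B_N,\ v'\in\mathcal B_{N/2}\}$ for $N=2,4,\dots,N_*$.

## 4. Three penalties

Our penalties have the form

$$\mathrm{pen}(\beta):=2\sum_jh_j(\beta_j)+\lambda\Omega(\beta),\qquad h_j(v):=\max_{z\in Z_j}z^\top v.\tag{4.1}$$

Let $\Pi_K$ be the projection of $\mathbb R^T$ on its first $\min(K,T)$ coordinates, and let $Z:=\{z:\Pi_Kz=z,\ \|z\|_2\le\lambda_K\}$.

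**Penalty 1.** Take $K=L$ and $Z_j:=\{z\in\mathbb R^T:\|z\|_2\le\lambda_K\}$. This gives the structured group Lasso.

**Penalty 2.** Take $K\ge\ell$ with $40\sqrt\ell\,K^{m-1/4}\le L^m$, and

$$Z_j:=\big\{z\in Z:\ |z^\top v_j|\le\sqrt{8N\ell/n}\,\|v_j\|_2\ \text{ for all }v\in U_N,\ N=1,2,4,\dots,N_*\big\}.$$

**Penalty 3.** Suppose that $\Sigma=I$. Take $K$ with $\sqrt\ell\,K^m\le L^{m+1/2}$, and

$$Z_j:=\big\{z\in Z:\ \max_{j'\ne j}\|\mathbf X_{j'}^\top\mathbf X_jz/n\|_\infty\le\eta\big\},\qquad\eta:=\delta\sqrt{6K\ell/n}.$$

For Penalty 3, $Z_j$ is a ball cut by $(p-1)T$ slabs, so $\hat\beta$ solves a second order cone program of polynomial size. We do not claim that Penalty 2 can be computed efficiently.

The sets $Z_j$ are large enough to contain the noise. Let $\xi_j:=\mathbf X_j^\top\epsilon/n$ and

$$\mathcal T:=\big\{\Pi_K\xi_j\in Z_j\ \text{ and }\ \|W^{-1}(I-\Pi_K)\xi_j\|_2\le\lambda_KK^{-m}\ \text{ for all }j\big\}.$$

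**Lemma 4.1.** *For each of the three penalties, $\mathbb P(\mathcal T)\ge1-1/p$.*

They are also small enough to give a substitute for the compatibility condition.

**Lemma 4.2.** *For each of the three penalties, all $\beta$ and all $|S|\le s$,*

$$\sum_{j\in S}h_j(\beta_j)\le\frac{160\lambda_K\sqrt s}{\phi}\|\beta\|_{\hat\Sigma}+\frac\lambda{16}\Omega(\beta).$$

## 5. An oracle inequality

**Theorem 5.1.** *Assume the entrywise condition and (2.1). Let $\hat\beta$ be based on one of Penalties 1–3, with $K\ge L$ as required there. On $\mathcal T$, for every $\beta$ with at most $s$ non-zero groups,*

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\frac\lambda4\Omega(\hat\beta-\beta)\le\|\beta-\beta^0\|_{\hat\Sigma}^2+328^2\,\frac{s\lambda_K^2}{\phi^2}+16\lambda_KK^{-m}\sum_j\|W\beta_j\|_2 .$$

For $\beta=\beta^0\in\mathcal F_s$, fixed $\phi$ and $\ell\le K\le T_0$, we have $\lambda_K\asymp\sqrt{K/n}\le K^{-m}$. The theorem then gives

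$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\lesssim\frac{sK^{1/2-m}}{\sqrt n},\qquad\sum_j\|\hat\beta_j-\beta_j^0\|_2\lesssim sL^{-m}.\tag{5.1}$$

Thus $L$ governs estimation and $K$ governs prediction. Ignoring logarithms, the three penalties allow $K=L^{\theta}$, with $\theta$ equal to

$$\theta_1:=1,\qquad\theta_2:=\frac{4m}{4m-1},\qquad\theta_3:=\frac{2m+1}{2m}.$$

## 6. Lower bounds

Let $\mathcal X$ be the set of designs that satisfy the entrywise condition with the given $\delta$, with $\phi=1/2$, and with some $\Sigma$. Let $\mathcal X_{\rm id}\subset\mathcal X$ consist of those with $\|\hat\Sigma-I\|_\infty\le\delta$. Define

$$R(\mathrm{pen},\mathbf X):=\sup_{\beta^0\in\mathcal F_s}\mathbb E\|\hat\beta-\beta^0\|_{\hat\Sigma}^2 .$$

In this section we assume

$$p\ge n\ge3,\qquad T\le n/2,\qquad\delta\ge4\sqrt{\log p/n},\qquad2\le s\le1/\delta .$$

Let $k$ be the largest power of two with $2k\le s$. In place of (2.1), let $L$ be the smallest power of two with $kL\ge1/\delta$. Then $k\asymp s$, $L\asymp1/(s\delta)$ and $kL<2/\delta\le\sqrt n/2$.

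**Theorem 6.1.** *Suppose that $L\le T$.*

*(i) There are $\mathbf X\in\mathcal X_{\rm id}$ and $\beta^0\in\mathcal F_s$ with $\mathbf X\beta^0=0$ and $\sum_j\|\beta_j^0\|_2=2kL^{-m}$.*

*(ii) If $L^{m+1/2}\le\sqrt n/6$, then for every penalty, separable or not, there is an $\mathbf X\in\mathcal X_{\rm id}$ with*

$$R(\mathrm{pen},\mathbf X)\ge\frac{kL^{1/2-m}}{300\sqrt n}.$$

Part (i) is the familiar coherence barrier. Since $\beta^0$ and $-\beta^0$ cannot be distinguished, every estimator has worst-case $\ell_1/\ell_2$ risk at least of order $s(s\delta)^m$. This matches (5.1) when $s\delta T_0\gtrsim1$.

In the next theorem the design comes first, and the penalty may depend on it in any way.

**Theorem 6.2.** *Let $K$ and $M$ be powers of two such that*

$$M\le L,\qquad L^m\sqrt M\le K^m,\qquad K\le\min\{M^2,kM/8\},\qquad K\le T\le K^{m+1/2}\le10^{-4}\sqrt n .$$

*Suppose that either (a) $M=L$, or (b) $M^2\ge4K\log(2kM)$. Then there is a design, in $\mathcal X_{\rm id}$ in case (a) and in $\mathcal X$ in case (b), on which every separable penalty has*

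$$R(\mathrm{pen},\mathbf X)\ge\frac{kK^{1/2-m}}{36000\sqrt n}.$$

The design has three kinds of groups, called targets, decoys and partners. A block of decoys nearly cancels a block of partners, so a good penalty must charge little for the decoys. Together, the decoys can imitate a signal on the targets. The penalty cannot charge little for that signal, because within each target group it points in a random direction and must be charged like noise. The estimator is then drawn towards the imitation, which is slightly wrong.

An upper bound on $T$ is natural here. For $T=n$ a single group spans $\mathbb R^n$, and separability is no longer a restriction.

## 7. The rates in a typical case

We now let $n\to\infty$, under the following assumptions.

— The number of groups satisfies $p\ge n$ and $\log p=O(\log n)$.

— The entrywise distance satisfies $4\sqrt{\log p/n}\le\delta=O(\sqrt{\log p/n})$.

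— The sparsity satisfies $2\le s\le n^\gamma$ for some fixed $\gamma<1/2$.

With maxima taken over $T\le n/2$, define

$$\mathcal R_1:=\max_T\,\inf_{\rm pen}\,\sup_{\mathbf X\in\mathcal X}R,\qquad\mathcal R_2:=\max_T\,\sup_{\mathbf X\in\mathcal X}\,\inf_{\rm pen\ separable}R,\qquad\mathcal R_3:=\max_T\,\sup_{\mathbf X\in\mathcal X_{\rm id}}\,\inf_{\rm pen\ separable}R,$$

and let

$$\Psi(\theta):=s\,n^{-\frac{2m}{2m+1}}+\frac s{\sqrt n}\,(s\delta)^{\theta(m-1/2)} .$$

**Theorem 7.1.** *Under these assumptions, $\mathcal R_1\asymp\Psi(\theta_1)$. This remains true with $\mathcal X_{\rm id}$ in place of $\mathcal X$, and for each single $T$ with $T_0\le T\le n/2$. For $i=2,3$,*

$$\Psi(\theta_i)/\sqrt{\log n}\ \lesssim\ \mathcal R_i\ \lesssim\ \Psi(\theta_i)\sqrt{\log n}.$$

*The upper bounds are attained by the penalties of Section 4, tuned with knowledge of $s$, $\delta$ and $m$.*

The two terms of $\Psi(\theta)$ balance at $s\delta\asymp T_0^{-1/\theta}$, which gives the table in Section 1. In particular, a convex penalty chosen before the design can guarantee the oracle rate if and only if

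$$s=O\Big(n^{\frac{2m-1}{4m+2}}\big/\sqrt{\log p}\Big).$$

For such penalties, the restriction in [12] can therefore be relaxed by a factor of order $\log p$ and no more. The retuned structured group Lasso is rate optimal among them on both sides of this threshold.

## 8. Proofs

We use two standard facts. First, $2\mathbf X^\top(\mathbf Y-\mathbf X\hat\beta)/n$ is a subgradient of the penalty at $\hat\beta$. Second, $\mathbf X\hat\beta$ is a 1-Lipschitz function of $\mathbf Y$ (see Bellec and Tsybakov [2]). The Gaussian Poincaré inequality thus gives

$$\mathrm{var}\big(\|\hat\beta-\beta^0\|_{\hat\Sigma}\big)\le1/n.\tag{8.1}$$

We write $E:=\hat\Sigma-\Sigma$.

**Proof of Lemma 2.1.** We have $\sum_{t>L}t^{-2m}\le c_m^2L^{1-2m}$. The Cauchy–Schwarz inequality, applied separately to $t\le L$ and $t>L$, gives $\|\beta\|_1\le c_m\sqrt L\,\Omega(\beta)$. The next inequality is (2.1). The last claim follows from $\sum_{j\in S}\|\beta_j\|_2\le\sqrt s\|\beta\|_2$ and

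$$\phi^2\|\beta\|_2^2\le\|\beta\|_{\hat\Sigma}^2+\|\beta\|_1\|E\beta\|_\infty\le\|\beta\|_{\hat\Sigma}^2+\delta\|\beta\|_1^2.\tag{8.2}$$

□

**Proof of Lemma 3.1.** We use Maurey's sampling argument, as in Rudelson and Vershynin [10]. Any $\beta\in\mathcal B$ is the mean of a random vector that is either zero or a signed coordinate vector. Let $\bar\beta$ be the average of $N$ independent copies. Each coordinate of $E(\bar\beta-\beta)$ is sub-Gaussian with variance proxy $\delta^2/N$, so

$$\mathbb E\|E(\bar\beta-\beta)\|_\infty\le\delta\sqrt{2\ell/N}.$$

Assign to $\beta$ a realization of $\bar\beta$ that obeys this bound. This divides $\mathcal B$ into at most $(2pT+1)^N\le e^{N\ell}$ classes. Let $\mathcal B_N$ contain one point of each.

Note that $\tau^2\le\delta\sqrt{\ell/N}$. For $\beta,\beta'$ in the same class, the first inequality of (8.2) gives

$$\phi^2\|\beta-\beta'\|_2^2\le4\tau^2+4\delta\sqrt{2\ell/N}\le10\delta\sqrt{\ell/N}.$$

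Finally, (8.2) gives $\phi^2\|\beta\|_2^2\le\tau^2+\delta\le2\delta\sqrt\ell$ on $\mathcal B$. □

**Proof of Lemma 4.1.** Each $\xi_j$ is $\mathcal N(0,I/n)$-distributed. By Gaussian concentration, the events $\|\Pi_K\xi_j\|_2>\lambda_K$ and $\|W^{-1}(I-\Pi_K)\xi_j\|_2>\lambda_KK^{-m}$ each have probability at most $e^{-2\ell}$. Summed over $j$, they contribute at most $2/(9p)$.

The additional constraints of Penalty 2 fail with probability at most $\sum_N2p\,e^{2N\ell}e^{-4N\ell}\le4/(9p)$.

Those of Penalty 3 involve at most $p^2T$ centred Gaussian variables, each of variance at most $K\delta^2/n$. They fail with probability at most $2p^2Te^{-3\ell}\le2/(27p)$. □

**Proof of Lemma 4.2.** For Penalty 1, apply Lemma 2.1.

For Penalty 2, consider the seminorm $\bar h(\beta):=(\sum_jh_j(\beta_j)^2)^{1/2}$. It satisfies $\bar h(v)\le\lambda_K\|v\|_2$ for all $v$, and $\bar h(v)\le\sqrt{8N\ell/n}\,\|v\|_2$ for $v\in U_N$.

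By Lemma 3.1, any $\beta\in\mathcal B$ is a sum of one element from each $U_N$, of norm at most $(1+2^{1/4})\varepsilon_N$, and a remainder of norm at most $\varepsilon_{N_*}$. Now $\sqrt N\varepsilon_N$ is proportional to $N^{1/4}$, and $K/2<N_*\ell\le K$. Hence

$$\bar h(\beta)\le\Big(\frac{\sqrt8\,(1+2^{1/4})}{1-2^{-1/4}}+1\Big)\lambda_K\varepsilon_{N_*}\le160\lambda_K\tau/\phi .$$

By homogeneity, every $\beta$ satisfies

$$\sum_{j\in S}h_j(\beta_j)\le\sqrt s\,\bar h(\beta)\le\frac{160\lambda_K\sqrt s}\phi\big(\|\beta\|_{\hat\Sigma}+\tau\|\beta\|_1\big).$$

By Lemma 2.1, the term containing $\tau$ is at most $20\lambda_K\sqrt\ell K^{-1/4}\Omega(\beta)$. By the condition on $K$, this is at most $\lambda\Omega(\beta)/16$.

For Penalty 3, choose $z_j\in Z_j$ with $z_j^\top\beta_j=h_j(\beta_j)$ for $j\in S$, and put $z_j=0$ otherwise. The diagonal blocks of $E=\hat\Sigma-I$ vanish, so by (2.1),

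$$\|Ez\|_\infty\le s\eta\le\frac{\sqrt{6\ell}\,\lambda_K}{64c_m^2L}.$$

We have

$$\sum_{j\in S}h_j(\beta_j)=z^\top\hat\Sigma\beta-(Ez)^\top\beta\le\|z\|_{\hat\Sigma}\|\beta\|_{\hat\Sigma}+s\eta\,c_m\sqrt L\,\Omega(\beta).$$

The last term is at most $\lambda\Omega(\beta)/16$, because $\sqrt{\ell/L}\le(L/K)^m$. Also $\sqrt{K\ell}\le L^{m+1/2}K^{1/2-m}\le L$, and therefore

$$\|z\|_{\hat\Sigma}^2\le\|z\|_2^2+\|z\|_1\|Ez\|_\infty\le s\lambda_K^2+s\sqrt K\lambda_K\cdot s\eta\le2s\lambda_K^2 .$$

□

**Proof of Theorem 5.1.** Let $\Delta:=\hat\beta-\beta$, and let $S$ be the set of non-zero groups of $\beta$. As in Koltchinskii et al. [7], the subgradient inequality gives

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\|\Delta\|_{\hat\Sigma}^2\le\|\beta-\beta^0\|_{\hat\Sigma}^2+2\xi^\top\Delta+\mathrm{pen}(\beta)-\mathrm{pen}(\hat\beta).$$

On $\mathcal T$ we have $2\xi^\top\Delta\le2\sum_jh_j(\Delta_j)+\lambda\Omega(\Delta)/4$. By the triangle inequality,

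$$\sum_j\big[h_j(\Delta_j)+h_j(\beta_j)-h_j(\hat\beta_j)\big]\le2\sum_{j\in S}h_j(\Delta_j),$$

$$\Omega(\beta)-\Omega(\hat\beta)\le2\sum_{j\in S}\|\Delta_j\|_2+2L^{-m}\sum_j\|W\beta_j\|_2-\Omega(\Delta).$$

Lemmas 2.1 and 4.2, together with $\lambda\le8\lambda_K$, now yield

$$2\xi^\top\Delta+\mathrm{pen}(\beta)-\mathrm{pen}(\hat\beta)\le\frac{656\lambda_K\sqrt s}\phi\|\Delta\|_{\hat\Sigma}+16\lambda_KK^{-m}\sum_j\|W\beta_j\|_2-\frac\lambda4\Omega(\Delta).$$

The first term on the right is at most $\|\Delta\|_{\hat\Sigma}^2+328^2s\lambda_K^2/\phi^2$. □

**Completing a design.** For the lower bounds we specify only $d\le n/2$ *core* columns of $\mathbf X/\sqrt n$. They lie in $\mathbb R^d\subset\mathbb R^n$. The remaining columns are placed in the orthogonal complement, which has dimension at least $n/2\ge T$.

Draw them as uniformly distributed orthonormal systems, independently for each group. An inner product between different groups exceeds $\delta$ in absolute value with probability at most $2e^{-n\delta^2/4}\le2p^{-4}$. There are fewer than $p^4/2$ pairs, so in some realization none does. We fix such a realization. It does not depend on the values of the core columns.

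From now on, $\sigma:=n^{-1/2}$ and $a:=\sqrt k\,L^{-m}$. For a random vector $V$ we write $\|V\|_*:=(\mathbb E\|V\|_2^2)^{1/2}$.

**Proof of Theorem 6.1.** A *cell* consists of the first $L$ coordinates of $2k$ groups, and the core consists of $G$ cells on disjoint sets of groups. Select one cell. Let $u$ and $v$ be unit vectors with entries $\pm(kL)^{-1/2}$, supported on its first $k$ and its last $k$ groups respectively. For $0\le\psi\le1$, define the matrix $A$ of core columns by

$$Av=\psi v-\sqrt{1-\psi^2}\,u,\qquad Ax=x\ \text{ for }x\perp v .$$

Then $A^\top A=I-\sqrt{1-\psi^2}\,(uv^\top+vu^\top)$. So the design is in $\mathcal X_{\rm id}$, and $A$ has operator norm at most $\sqrt2$. The vector $\beta^0:=a(u+v)$ is in $\mathcal F_s$, and $\|A\beta^0\|_2^2\le2\psi^2a^2$. Taking $G=1$ and $\psi=0$ proves (i).

For (ii), put

$$\kappa:=\sigma\sqrt{2kL},\qquad r:=\kappa a/4,\qquad G:=\lceil r/\kappa^2\rceil,\qquad\psi:=\sqrt r/a .$$

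The assumption on $L$ gives $r\ge\kappa^2$ and $\psi\le1$. Since $k\le\sqrt n/4$, we have $r\le1/4$. Hence $d=2kLG\le2nr\le n/2$.

Suppose that $R(\mathrm{pen},\mathbf X)\le r/100$ throughout $\mathcal X_{\rm id}$. We couple two regression problems. They have the same noise outside $\mathbb R^d$, and independent noise vectors $g'$ and $g$ in $\mathbb R^d$.

— The first has core matrix $I$ and parameter zero. Let $\tilde\beta$ be the core part of its estimator.

— The second has core matrix $A$ and parameter $\beta^0$. Its cell is selected uniformly and independently, and $u$ and $v$ are given the signs of $g'$. Let $\beta^0+\Delta$ be the core part of its estimator.

The design and parameter of the second problem are independent of its noise. Thus $\|\tilde\beta\|_*$ and $\|A\Delta\|_*$ are both at most $\sqrt r/10$.

Apply monotonicity of the subdifferential of the penalty to the two estimators. The coordinates outside the core contribute a non-positive term, since there the two problems have the same columns and the same data. What remains is

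$$(\sigma g'-\tilde\beta)^\top(\beta^0+\Delta-\tilde\beta)\le(\sigma g-A\Delta)^\top(A\beta^0+A\Delta-A\tilde\beta).\tag{8.3}$$

We have $\|\sigma g\|_*=\|\sigma g'\|_*\le\sqrt{2r}$. The right side therefore has expectation at most

$$(\sqrt2+0.1)(\sqrt2+0.1+0.1\sqrt2)\,r<2.6\,r .$$

On the left, split the second factor into $\beta^0+(I-A)\Delta$ and $A\Delta-\tilde\beta$. The latter part contributes at least $-0.2(\sqrt2+0.1)r\ge-0.31r$ in expectation.

The former part is supported on the selected cell. Restricted to that cell, $\sigma g'$ has $\|\cdot\|_*$-norm $\kappa$, and $\tilde\beta$ has $\|\cdot\|_*$-norm at most $\sqrt{r/G}/10\le\kappa/10$. From $(I-A)\Delta=(v^\top\Delta)(v-Av)$ and $v^\top A\Delta=\psi v^\top\Delta$ we get $\|(I-A)\Delta\|_*\le\sqrt2a/10$. The choice of signs gives $\mathbb E\,\sigma g'^\top\beta^0=2\kappa a/\sqrt\pi$. So the former part contributes at least

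$$\Big(\frac2{\sqrt\pi}-\frac{\sqrt2}{10}-\frac{1.1\sqrt2}{10}\Big)\kappa a\ge3.3\,r .$$

The left side of (8.3) thus has expectation above $2.9r$, a contradiction. It remains to note that $r/100\ge kL^{1/2-m}/(300\sqrt n)$. □

**Proof of Theorem 6.2.** The assumptions imply $M\le L\le K$ and $k\ge8$. Put

$$b:=\tfrac14\sqrt k\,K^{-m},\quad\kappa:=\sigma\sqrt{kK},\quad r:=\kappa b/10,\quad G:=\lceil r/\kappa^2\rceil,\quad\psi:=\sqrt r/b,\quad\psi':=\sqrt r/a .$$

Then

$$b\le\frac a{4\sqrt M},\qquad b\sqrt{K/M}\le\frac a4,\qquad\frac r{\kappa^2}=\frac{\sqrt n}{40K^{m+1/2}}\ge250,\qquad\psi'\le\psi<1.\tag{8.4}$$

*Step 1: the design.* A cell now consists of $k$ target groups, $kM$ decoy groups and $kM$ partner groups, with all their $T$ coordinates. The core consists of $G$ mutually orthogonal copies of one cell. Since $G\le2r/\kappa^2$ and $T\le K^{m+1/2}$, its dimension is at most $3(GT)(kL)\le3(\sqrt n/20)(\sqrt n/2)\le n/2$.

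Let $u\in\mathbb R^T$ equal $L^{-1/2}$ on the first $L$ coordinates and zero elsewhere. Let $H_1,\dots,H_K\in\mathbb R^T$ be orthonormal Hadamard vectors, with entries $\pm K^{-1/2}$ on the first $K$ coordinates. Divide the decoys into $M$ blocks of $k$ groups, and likewise the partners. Let $Q$ be a $(kM\times K)$-matrix, chosen below, with orthonormal columns and with rows of squared norm $K/(kM)$.

For $t\le K$ and $i\le M$, define four families of unit vectors, each zero outside the groups mentioned:

— $f_t$ equals $H_t/\sqrt k$ on every target;

— $c_t$ equals $Q_{jt}u$ on decoy $j$, for every $j$;

— $d_i$ equals $u/\sqrt k$ on the decoys of block $i$;

— $d_i'$ equals $u/\sqrt k$ on the partners of block $i$.

The matrix $A$ of a cell is given by

$$Af_t=\psi f_t+\sqrt{1-\psi^2}\,c_t,\qquad Ad_i'=\psi'd_i'+\sqrt{1-\psi'^2}\,d_i,$$

and $A$ is the identity on the orthogonal complement of all $f_t$ and $d_i'$. Columns belonging to groups of the same kind are orthonormal. Columns of different kinds overlap only in the decoy coordinates. For any vector $e$, the target and partner parts satisfy

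$$\|e_{\rm tar}\|_2\le\|Ae\|_2/\psi,\qquad\|e_{\rm par}\|_2\le\|Ae\|_2/\psi'.\tag{8.5}$$

In case (a), divide the decoys into $K$ classes of equal size, and let the columns of $Q$ be the normalized class indicators. The decoy part of a target or partner column has entries at most $1/(kL)$ in absolute value. The decoy part of a partner column has $\ell_1$-norm at most one. Hence $\|A^\top A-I\|_\infty\le1/(kL)\le\delta$, and the design is in $\mathcal X_{\rm id}$.

In case (b), index the decoys by $\mathbb F_2^{\log_2k}\times\mathbb F_2^{\log_2M}$, the second factor labelling the blocks. Sample $\chi_1,\dots,\chi_K$ without replacement from the $(k-1)M$ characters that are non-trivial on the first factor. At any $x\ne0$, these $(k-1)M$ characters have mean at most $1/(k-1)$ in absolute value. By Hoeffding's inequality [5] and the union bound, some sample satisfies

$$\max_{x\ne0}\Big|\sum_t\chi_t(x)\Big|\le\frac K{k-1}+\sqrt{2K\log(2kM)}\le M .$$

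Put $Q_{jt}:=\chi_t(j)/\sqrt{kM}$. Then $c_t\perp d_i$ for all $t$ and $i$. The projection $P:=\sum_tc_tc_t^\top$ has entries at most $1/(kL)$ in absolute value between different groups. Its block diagonal part $P_0$ has operator norm $K/(kM)\le1/8$. On each cell take

$$\Sigma:=I+\sqrt{1-\psi^2}\sum_t(f_tc_t^\top+c_tf_t^\top)+P-P_0,$$

and extend it by the identity outside the core. On a cell,

$$A^\top A-\Sigma=\sqrt{1-\psi'^2}\sum_i(d_id_i'^\top+d_i'd_i^\top)-(P-P_0),$$

whose entries are at most $1/(kL)\le\delta$ in absolute value. The smallest eigenvalue of $\Sigma$ is at least $(3-\sqrt5)/2-1/8>1/4$. So the design is in $\mathcal X$.

*Step 2: removing the noise.* Suppose that a separable penalty has $R\le r/900$. The minimization splits over the cells. At parameter zero, some cell therefore has risk at most $r/(900G)\le\kappa^2/900$. We work in this cell. Write $g$ for its noise and $\tilde\beta$ for its estimator at parameter zero.

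Let $\tilde z:=A^\top(\sigma g-A\tilde\beta)$. Then $2\tilde z_j$ is a subgradient of $\rho_j$ at $\tilde\beta_j$. The functions

$$D_j(v_j):=\rho_j(\tilde\beta_j+v_j)-\rho_j(\tilde\beta_j)-2\tilde z_j^\top v_j$$

are thus convex, non-negative and zero at the origin. Put $D(v):=\sum_jD_j(v_j)$.

Let $\hat\beta$ be the estimator at parameter $\beta^0$, with the same noise $g$. Expanding the square shows that

$$\hat v:=\hat\beta-\tilde\beta\quad\text{minimizes}\quad\|A(v-\beta^0)\|_2^2+D(v).\tag{8.6}$$

*Step 3: the decoys are cheap.* Consider the $2M$ parameters $\beta^{i,\pm}:=\pm a(d_i-d_i')\in\mathcal F_s$. Comparison with $v=0$ in (8.6) gives

$$D(\hat v^{i,\pm})\le\|A\beta^{i,\pm}\|_2^2\le2\psi'^2a^2=2r.\tag{8.7}$$

Let $\mathcal E$ be the event that $\|A(\hat\beta-\beta^0)\|_2\le\sqrt r/5$ at these parameters and at zero. Each of these errors has mean at most $\sqrt r/30$. By (8.1), applied to the cell, and Chebyshev's inequality,

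$$\mathbb P(\mathcal E^c)\le\frac{36(2M+1)\sigma^2}r\le\frac{108M}{250kK}<\frac12 .$$

On $\mathcal E$, the vector $e=e^{i,\pm}:=\hat v^{i,\pm}-\beta^{i,\pm}$ has $\|Ae\|_2\le2\sqrt r/5$. For a decoy $j$ in block $i$,

$$e_j=(Ae)_j-\Big\{\sqrt{1-\psi^2}\sum_tQ_{jt}f_t^\top e+\sqrt{1-\psi'^2}\,\frac{d_i'^\top e}{\sqrt k}\Big\}u .$$

By (8.4) and (8.5), the expression in braces is at most $\frac25(b\sqrt{K/M}+a)/\sqrt k\le a/(2\sqrt k)$ in absolute value. Hence

$$\hat v_j^{i,\pm}=\pm x_j^\pm u+(Ae^{i,\pm})_j\qquad\text{with }x_j^\pm\ge a/(2\sqrt k).\tag{8.8}$$

*Step 4: the decoys imitate the targets.* Let $\omega$ be uniform on $\{-1,1\}^K$ and independent of $g$. Put

$$\beta^\omega:=bK^{-1/2}\sum_t\omega_tf_t\in\mathcal F_s .$$

The vector $A\beta^\omega$ equals $\psi\beta^\omega$ on the targets and zero on the partners. On decoy $j$ it equals $\gamma_ju$, where $\gamma_j:=\sqrt{1-\psi^2}\,bK^{-1/2}(Q\omega)_j$. By (8.4),

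$$|\gamma_j|\le\frac a{4\sqrt k},\qquad\mathbb E_\omega\gamma_j^2\le\frac{b^2}{kM}\le\frac{a^2}{16kM^2}.$$

On $\mathcal E$, define a vector $v^*$ supported on the decoys as follows. For $j$ in block $i$, let $\pm$ be the sign of $\gamma_j$, and put

$$v_j^*:=\nu_j\hat v_j^{i,\pm},\qquad\nu_j:=|\gamma_j|/x_j^\pm .$$

Then $0\le\nu_j\le1/2$ and $\mathbb E_\omega\nu_j^2\le1/(2M)^2$. The properties of the $D_j$ and (8.7) give

$$\mathbb E_\omega D(v^*)\le\frac1{2M}\sum_{i,\pm}D(\hat v^{i,\pm})\le2r .$$

Since $Av^*=v^*$, (8.8) gives

$$\mathbb E_\omega\|A(v^*-\beta^\omega)\|_2^2\le\psi^2b^2+\frac1{4M^2}\sum_{i,\pm}\|Ae^{i,\pm}\|_2^2\le2r .$$

Comparing with $v^*$ in (8.6), we conclude that

$$\mathbb E\big[D(\hat v^\omega)\,1_{\mathcal E}\big]\le4r\,\mathbb P(\mathcal E)=0.4\,\kappa b\,\mathbb P(\mathcal E).\tag{8.9}$$

*Step 5: the targets are expensive.* Let $\zeta\sim\mathcal N(0,\Pi_K)$ be independent of $g$, and realize $\omega$ as $\omega_t=\mathrm{sign}(H_t^\top\zeta)$. For a target $j$, let $A_j$ be the matrix of its columns, and put

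$$\zeta_j:=\Pi_KA_j^\top g,\qquad g^{(j)}:=g+A_j(\zeta-\zeta_j).$$

Then $g^{(j)}$ has the same law as $g$. Let $\tilde\beta^{(j)}$ and $\tilde z^{(j)}$ be the versions of $\tilde\beta$ and $\tilde z$ for this noise. The subgradient inequalities at $\tilde\beta_j^{(j)}$ and at $\tilde\beta_j$ give

$$\tfrac12D_j(\hat v_j^\omega)\ge(\tilde z_j^{(j)}-\tilde z_j)^\top(\hat\beta_j^\omega-\tilde\beta_j^{(j)})=\big(\sigma(\zeta-\zeta_j)-\alpha_j\big)^\top(\beta_j^\omega+q_j),\tag{8.10}$$

where

$$\alpha_j:=A_j^\top A(\tilde\beta^{(j)}-\tilde\beta),\qquad q_j:=\hat\beta_j^\omega-\beta_j^\omega-\tilde\beta_j^{(j)} .$$

Stack these vectors over the targets. The target columns are orthonormal, and each $\tilde\beta^{(j)}$ has the law of $\tilde\beta$. Together with (8.5), this yields

$$\|\alpha\|_*\le2\|A\tilde\beta\|_*\le\frac\kappa{15},\qquad\|q\|_*\le\frac{2\sqrt r}{30\psi}=\frac b{15}.$$

Also $\|(\sigma(\zeta-\zeta_j))_j\|_*=\sqrt2\kappa$ and $\|\beta^\omega\|_2=b$. By the choice of $\omega$,

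$$\mathbb E\Big[\sum_j\sigma(\zeta-\zeta_j)^\top\beta_j^\omega\ \Big|\ g\Big]=\sqrt{2/\pi}\,\kappa b .$$

The event $\mathcal E$ depends only on $g$, and $1/15+\sqrt2/15+1/225<1/6$. Summing (8.10) over the targets therefore gives

$$\tfrac12\mathbb E\big[D(\hat v^\omega)1_{\mathcal E}\big]\ge\Big(\sqrt{2/\pi}\,\mathbb P(\mathcal E)-\tfrac16\Big)\kappa b .$$

With (8.9), this forces $\mathbb P(\mathcal E)<0.3$, contradicting Step 3. Hence $R>r/900=kK^{1/2-m}/(36000\sqrt n)$. □

**Proof of Theorem 7.1.** *Upper bounds.* Let $L_0$ be the largest integer satisfying (2.1) with $\phi=1/2$. It is of order $1/(s\delta)$, and so exceeds a fixed positive power of $n$ for large $n$.

If $L_0\ge T_0$, use Penalty 1 with $K=L=T_0$. Otherwise use Penalty $i$ with $L=L_0$, and with the largest permitted $K\le T_0$. For large $n$ we have $K\ge L\ge\ell$. Unless $K=T_0$, the level $K$ is of order

$$L,\qquad(L^m/\sqrt\ell)^{1/(m-1/4)},\qquad(L^{m+1/2}/\sqrt\ell)^{1/m}$$

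for $i=1,2,3$ respectively. By Lemma 4.1, (5.1) bounds the median of the prediction error. By (8.1), the expectation obeys a bound of the same order. Inserting $K$ gives the claims.

*The first term of the lower bounds.* Let $T\ge T_0$. Take an orthonormal core on the first $T_0$ coordinates of $s$ groups, with independent, uniformly distributed coefficients $\pm n^{-1/2}$. All these parameters are in $\mathcal F_s$. The Bayes risk is a constant multiple of $sT_0/n\asymp sn^{-2m/(2m+1)}$.

*The second term.* Let $k$ and $L$ be as in Section 6. For $\mathcal R_1$, apply Theorem 6.1(ii). Its condition on $L$ implies $L\le T_0$. If that condition fails, the first term of $\Psi(\theta_1)$ dominates up to a constant.

For $\mathcal R_3$, let $M=L$, and let $K$ be the smallest power of two with $K\ge L^{\theta_3}$. For $\mathcal R_2$, let $K$ and then $M$ be the smallest powers of two with

$$K^{m-1/4}\ge2L^m(\log n)^{1/4},\qquad M^2\ge4K\log n .$$

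In both cases $L^m\sqrt M\le K^m$ and $K\le M^2$. Also $M\le L$ for large $n$, because $\theta_2<2$. Since $2kM\le n$, the second choice satisfies condition (b). It suffices to prove a lower bound of order $sK^{1/2-m}/\sqrt n$.

If $K^{m+1/2}>10^{-4}\sqrt n$, the first term already provides it. Otherwise $K\le n^{1/(2m+1)}$, and we apply Theorem 6.2 with $T=K$. Only the condition $K\le kM/8$ remains to be checked.

For $\mathcal R_3$, we have $K/(kM)\le\delta K\to0$. For $\mathcal R_2$,

$$\frac K{kM}\le\delta L\sqrt K\le\delta K^{3/2-1/(4m)}\to0,$$

because $3/2-1/(4m)<m+1/2$ when $m>1/2$. □
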